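\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumptionone}{Assumption (N1)}
\newtheorem*{assumptiontwo}{Assumption (N2)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PQ}{\mathbb{P}_Q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{Rare-case hardness of RIP certification}
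\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Berthet and Plan showed that, under a dense subgraph assumption, no efficient test certifies the restricted isometry property (RIP) of order $k$ and distortion $\theta$ for a constant fraction of random $n\times p$ matrices when $n$ is far below $k^2/\theta^2$. We determine how far this constant fraction can be lowered. Our main result is an unconditional equivalence. Up to logarithmic factors, a set of Gaussian measure $\rho^{np/2}$ has short proofs of distortion $\theta$ if and only if almost all Gaussian matrices have short proofs of distortion $\theta/\rho$. More generally, short proofs for any family of positive entropy rate yield short proofs for almost all matrices. If random graphs have no short proofs of the absence of dense subgraphs, it follows that the best acceptance probability of a polynomial-size certifier is $(n\theta^2/k^2)^{(1/4+o(1))np}$, and that only $2^{o(np)}$ sign matrices can be certified. The proof uses the $\ell$-position of convex bodies.
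\end{abstract}

\section*{Introduction}

A vector with $k$ non-zero entries can be recovered quickly and stably from $n$ noisy linear measurements if the design matrix $X\in\R^{n\times p}$ nearly preserves the norm of sparse vectors \citep{CT05}. Random designs have this restricted isometry property, with distortion $\theta$, once $n$ is of order $k\log(p)/\theta^2$. Checking it for the matrix at hand is another matter. The standard test bounds the inner products between columns, and it needs $n$ of order $k^2\log(p)/\theta^2$.

\citet{WBP16} gave evidence that this gap is inherent. They call a test a \emph{certifier} if it accepts only RIP matrices and accepts a random matrix with probability at least $2/3$. Assuming that planted dense subgraphs are hard to detect, they exhibit for each $\alpha<1$ parameters with $n\gg k^{1+\alpha}\log(p)/\theta^2$ at which no efficient certifier exists. They also observe that any positive constant can replace $2/3$.

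Some requirement on the acceptance probability is needed. Explicit RIP matrices with $n\ll k^2$ exist \citep{BDFKK11}, now with $k=n^{2/3-o(1)}$ \citep{KM26}, and a test can accept such a matrix and its close neighbours. There is a wide range between recognizing one matrix and recognizing most of them. A sufficient condition might hold for a fraction $e^{-n}$ of all matrices, or even $e^{-np/100}$, and still leave a great deal of freedom in choosing a design. An ordinary reduction says nothing about such a condition, because the random matrices it produces would all be rejected. We find the point in this range at which certification becomes possible.

\begin{informal}
Let $n=k^{1+\alpha}/\theta^2$ with $0<\alpha<1$, where $k$ grows polynomially in $n$ and $p$ is a large enough power of $n$. Suppose that random graphs and bipartite graphs have no short proofs of the absence of dense subgraphs. Then the largest probability with which a polynomial-size certifier can accept a Gaussian matrix is
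\[
k^{-(1-\alpha+o(1))\,np/4}.
\]
\end{informal}

The core of the result needs no hardness assumption. We show that if \emph{any} family of matrices with positive entropy rate has short proofs of RIP, then almost every sub-Gaussian matrix has one, with a polylogarithmic loss in the distortion (Theorem~\ref{thm:amplify}). No independence, symmetry or sampling algorithm is required of the family. A construction in the opposite direction (Theorem~\ref{thm:shrink}) shows that the resulting exchange rate between probability and distortion is optimal.

The closest earlier results concern typical or worst-case matrices. \citet{KZ14} derived worst-case hardness from planted clique. \citet{DKWB21} gave low-degree evidence for the running time needed to certify typical Gaussian matrices at constant $\theta$. The reductions of \citet{BB19} for sparse principal components reach the threshold $k^2/\theta^2$ up to logarithms for Gaussian data. To our knowledge, no earlier result limits general certifiers with exponentially small acceptance probability. Our conditional statements use a nondeterministic version of the dense subgraph assumption, which is not known to follow from the one in \citet{WBP16}. We explain in Section~\ref{sec:assumptions} why an assumption of this kind is necessary for them.

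Several ideas come from elsewhere. Comparing a graph with a Gram matrix, rather than with the design itself, follows \citet{KZ14} and \citet{BB19}; see also \citet{BH25}. Asking how large a verifiable property can be is in the spirit of natural proofs \citep{RR97,Rud97}. Writing an instance as a sum of instances on which an algorithm succeeds is familiar over finite fields \citep[e.g.][]{AGGS22}. Here the sums are convex combinations, and the tool is the theory of the $\ell$-position \citep{Lew79,FT79,Pis89}. The main new step is an entropy bound for sets cut out by \emph{bilinear} norm constraints (Proposition~\ref{prop:geometry}).

Section~\ref{sec:rip} introduces the entropy rate of a family of matrices. Section~\ref{sec:cert} defines certifiable families and constructs large ones. Section~\ref{sec:hard} states the matching limitations. The main proofs are in Appendix~\ref{app:main} and the auxiliary ones in Appendix~\ref{app:aux}.

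\section{Restricted Isometry and Entropy}\label{sec:rip}

\subsection{Formulation}

\begin{definition}[RIP]
For $\Theta>0$, let $\RIP_{n,p}(k,\Theta)$ be the set of $X\in\R^{n\times p}$ such that $\bigl|\|Xu\|_2^2-1\bigr|\le\Theta$ for all unit vectors $u$ with at most $k$ non-zero entries.
\end{definition}

We allow $\Theta\ge1$, in which case only the upper bound on $\|Xu\|_2$ has content. For any matrix $M$, let $\|M\|_{(k)}$ be the maximum of $u^\top Mv$ over $k$-sparse unit vectors $u,v$. Thus $\|X^\top X-I\|_{(k)}\le\Theta$ implies $X\in\RIP_{n,p}(k,\Theta)$.

Throughout, $(p,k,\theta)$ is a sequence indexed by $n$ with
\[
n\le p\le n^{O(1)},\qquad 2\le k\le n,\qquad 1/n\le\theta\le1,
\]
and statements are made for all large $n$. We write
\[
\lambda=\log n,\qquad \tau=\frac{\theta\sqrt n}{k}.
\]
The regime of interest, $n\ll k^2/\theta^2$, is $\tau\ll1$. Positive constants $c,C$ may change from line to line. They may depend on the exponent in $p\le n^{O(1)}$ and on the constants $\sigma,\epsilon$ introduced below.

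\subsection{Entropy of random designs}

Let $\cQ$ be the set of distributions with mean zero, variance one and sub-Gaussian parameter at most a fixed $\sigma$. For $Q\in\cQ$, let $\PQ$ be the law of a matrix $X$ for which the variables $\sqrt nX_{ij}$ are independent with law $Q$. We write $\gamma$ for the Gaussian case. By Proposition~1 of \citet{WBP16}, for $1\le s\le p$ and $0<t<1$,
\begin{equation}\label{eq:random}
\PQ\bigl(X\notin\RIP_{n,p}(s,t)\bigr)\le2\exp\Bigl\{s\log\frac{9ep}{s}-\frac{nt^2}{256\sigma^4}\Bigr\}.
\end{equation}

We also need a notion of size that refers to no distribution. Let $\cov(\cA,t)$ be the least number of Frobenius balls of radius $t$, with arbitrary centres, that cover $\cA$.

\begin{definition}[Entropy rate]
The entropy rate at scale $r$ of a bounded non-empty set $\cA\subseteq\R^{n\times p}$ is
\[
h(\cA,r)=\frac1{np}\log\cov(\cA,r\sqrt p).
\]
\end{definition}

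A matrix with unit columns has Frobenius norm $\sqrt p$, so $r$ is a relative error. Let $H$ be the binary entropy function in nats, and put $q(s)=\sup_xQ([x-s,x+s])$. As $s\downarrow0$, $q(s)$ decreases to $q(0)<1$, the mass of the largest atom of $Q$.

\begin{proposition}\label{prop:balls}
Let $\cA$ be bounded and measurable, $0<r\le1/2$ and $h=h(\cA,r)$. Then
\begin{enumerate}
\item[(i)] $\gamma(\cA)\le(re^{h+1/2})^{np}$;
\item[(ii)] $\PQ(\cA)\le\bigl(e^{h+H(r)}q(\sqrt r)^{1-r}\bigr)^{np}$;
\item[(iii)] $\cA$ contains at most $e^{(h+H(r^2))np}$ matrices with entries $\pm1/\sqrt n$.
\end{enumerate}
\end{proposition}

\section{Certification of Rare Instances}\label{sec:cert}

\subsection{Objectives and definition}

We keep the requirement that a certifier make no false claim, and drop the requirement that it succeed often. We also allow it to be shown a proof. Write $[X]_b$ for $X$ with each entry rounded down to a multiple of $2^{-b}$.

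\begin{definition}[Certifiable family]\label{def:cert}
A sequence of non-empty sets $\cA=\cA_n\subseteq\RIP_{n,p}(k,\Theta)$ is \emph{$(k,\Theta)$-certifiable} if there are integers $b\le n^{O(1)}$ and Boolean circuits $V_n$ of size $n^{O(1)}$ such that
\[
\cA_n=\bigl\{X\in[-2^b,2^b)^{n\times p}:\ V_n([X]_b,w)=1\text{ for some string }w\bigr\}.
\]
We call $V_n$ the verifier and $w$ a witness. The family is \emph{deterministically} certifiable if no witness is used.
\end{definition}

The precision $b$ can always be increased without changing $\cA$. The definition covers every randomized polynomial-time test that reads the binary digits of $X$ and never accepts a matrix outside $\RIP_{n,p}(k,\Theta)$: take its coin tosses as the witness. It also covers polynomial-length proofs in any sound proof system. As far as entropy is concerned, witnesses add no power.

\begin{proposition}\label{prop:witness}
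Every $(k,\theta)$-certifiable family $\cA$ has a deterministically certifiable subfamily $\cA'$ with $h(\cA',r/2)\ge h(\cA,r)$ for all $r\ge1/n$.
\end{proposition}

\subsection{Trading probability for distortion}

A certifier can prove a smaller distortion if it settles for fewer matrices.

\begin{theorem}\label{thm:shrink}
Let $n\ge Ck\lambda^2/\theta^2$ and $\theta\le\Theta\le n$. If a $(k,\Theta)$-certifiable family $\cF$ has $\gamma(\cF)\ge2/3$, then there is a $(k,\theta)$-certifiable family $\cA$ with
\[
\gamma(\cA)\ge(c\,\theta/\Theta)^{np/2}.
\]
If $\cF$ is deterministically certifiable, so is $\cA$.
\end{theorem}

The members of $\cA$ carry most of their energy in a few rows, which are close to one RIP matrix stored in the circuit. The remaining rows are generic but small.

By \eqref{eq:random} with $s=2$, all entries of $X^\top X-I$ are at most $C\sqrt{\lambda/n}$ in absolute value with probability tending to one. This can be checked directly, and it implies distortion at most $Ck\sqrt{\lambda/n}$. So when $\tau\le1$ and $n\ge Ck\lambda^2/\theta^2$, Theorem~\ref{thm:shrink} gives a deterministically $(k,\theta)$-certifiable family with
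\begin{equation}\label{eq:lower}
\gamma(\cA)\ge\bigl(c\,\tau/\sqrt\lambda\bigr)^{np/2}.
\end{equation}
The next section shows that this simple construction is essentially the best one.

\section{Hardness of Rare Certification}\label{sec:hard}

\subsection{From rare to typical instances}

\begin{theorem}\label{thm:amplify}
Let $\cA$ be $(k,\theta)$-certifiable, with $h(\cA,r)\ge h$ for some $r=r_n\in[1/n,1]$ and $h=h_n\in(0,1]$. Suppose $p\ge Cn\lambda^3/h^2$. Then there is a $(k,\Theta)$-certifiable family $\cF$ with
\[
\Theta=\frac{C\lambda^{10}}{h^5}\cdot\frac{\theta}{r^2}
\qquad\text{and}\qquad
\PQ(\cF)\ge1-\frac C\lambda\quad\text{for all }Q\in\cQ.
\]
In particular, if $p\ge Cn\lambda^3$ and $\gamma(\cA)\ge\rho^{np/2}$ for some $\rho\in[1/n,1]$, one can take $\Theta=C\lambda^{10}\theta/\rho$.
\end{theorem}

The last statement and Theorem~\ref{thm:shrink} are converse to each other up to logarithmic factors. Theorem~\ref{thm:amplify} is also a universality result. By Proposition~\ref{prop:balls}(ii), a family with $\PQ(\cA)\ge(q(0)+c)^{np}$ for one fixed $Q$ has constant entropy rate at a constant scale. Hence short proofs on such a set give short proofs, with polylogarithmic loss, for almost all matrices under every law in $\cQ$.

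The proof runs as follows. Cut a matrix into blocks of columns $Y_1,\dots,Y_L$. A proof of RIP bounds $\|Y_i^\top Y_j\|_{(k)}$ for $i\ne j$. Such bounds survive signed permutations and convex combinations, and by Carath\'eodory's theorem the combined proofs stay short. The bounds obtainable from $\cA$ in this way define a norm, and we must show that this norm is small on the product of two independent Gaussian blocks.

The difficulty is that the constraints are bilinear. The directions in which $Y_j$ is free to vary depend on the other blocks. We select a few pivot blocks, which confine every other block to one convex body, and stop when a further pivot would barely change the $\ell$-position of that body. In the short directions of the body, $Y_j$ has little room. In the long directions, $Y_j$ has a small product with a typical Gaussian block, since otherwise it would have become a pivot. If the norm is large on Gaussian products, this too leaves little room. Then $\cA$ has small entropy.

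\subsection{Dense subgraph assumptions}\label{sec:assumptions}

A nondeterministic circuit accepts an input if it outputs $1$ for some witness. Fix any $\epsilon\in(0,1/2]$, and call a graph or a bipartite graph \emph{dense} if it has at least a fraction $1/2+\epsilon$ of its possible edges.

\begin{assumptionone}
For every $\delta\in(0,1/2)$ and $D>0$, the following holds for all large $m$. Any nondeterministic circuit of size at most $m^D$ that accepts at least $2/3$ of the graphs on $m$ vertices accepts a graph with a dense subgraph on $\lfloor m^{1/2-\delta}\rfloor$ vertices.
\end{assumptionone}

\begin{assumptiontwo}
For every $\delta\in(0,1/2)$ and $D>0$, the following holds for all large $m$ and all $m\le m'\le m^D$. Any nondeterministic circuit of size at most $m^D$ that accepts at least $2/3$ of the $m\times m'$ bipartite graphs accepts one with a dense $\lfloor m^{1/2-\delta}\rfloor\times\lfloor m'^{\,1/2-\delta}\rfloor$ subgraph.
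\end{assumptiontwo}

Assumption (N1) is the counterpart for short proofs of Assumption (A1) of \citet{WBP16}. It grants the test a witness and non-uniform advice, but concerns only tests that never miss a dense subgraph. Assumption (N2) stands in the same relation to the bipartite planted clique conjecture \citep{BB20}. For cliques, the sum-of-squares lower bound of \citet{BHKKMP19} supports (N1), and we know of no proof system that violates either assumption. They should still be regarded as bolder than their algorithmic versions. For random satisfiability, witnesses are known to exist beyond the reach of known algorithms \citep{FKO06}.

\begin{theorem}\label{thm:entropy}
Fix $\beta\in(0,1/2)$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] Assumption (N1), $k\le n^{1/2-\beta}$ and $N=n$;
\item[(b)] Assumption (N2) and $N=\lceil\max(n,k^2)^{1+\beta}\rceil\le p$.
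\end{enumerate}
Then every $(k,\theta)$-certifiable family satisfies, for all $r\in[1/n,1]$,
\[
h(\cA,r)\le\omega\,\frac{\tau}{r^2}+C\sqrt{\frac{\lambda^3N}{p}},
\]
where $\omega=C\lambda^2$ in case (a), and $1\le\omega=n^{o(1)}$ in case (b).
\end{theorem}

\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:entropy}, let $p\ge N\lambda^4$ and $\tau\le n^{-\Omega(1)}$, and let $\cA$ be $(k,\theta)$-certifiable.
\begin{enumerate}
\item[(i)] We have $\gamma(\cA)\le(e^5\omega\tau)^{np/2}=\tau^{(1/2-o(1))np}$. If $n\ge Ck\lambda^2/\theta^2$, some deterministically certifiable family attains $\tau^{(1/2+o(1))np}$.
\item[(ii)] For each fixed $Q\in\cQ$, we have $\PQ(\cA)\le(q(0)+o(1))^{np}$.
\item[(iii)] The number of matrices in $\cA$ with entries $\pm1/\sqrt n$ is at most
\[
\exp\Bigl\{\Bigl(n^{o(1)}\sqrt\tau+C\sqrt{\lambda^3N/p}\Bigr)np\Bigr\}=2^{o(np)}.
\]
\end{enumerate}
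\end{corollary}

Part (i) gives the informal theorem, since there $\tau=k^{-(1-\alpha)/2}$. For sign matrices, part (iii) says that the acceptance probability is at most $2^{-(1-o(1))np}$. To first order in the exponent, this is what one gets by accepting a single matrix.

These bounds hold for every parameter sequence in the stated range, and case (b) includes constant $\theta$. They also apply to dependent entries. Suppose a law gives mass at most $e^{-anp}$ to each ball of radius $r\sqrt p$, for constants $a,r>0$. In the setting of the corollary, Theorem~\ref{thm:entropy} shows that it gives mass at most $e^{-(a-o(1))np}$ to every certifiable family.

An assumption about proofs cannot be avoided in Theorem~\ref{thm:entropy}, even if one cares only about deterministic certifiers. Indeed, suppose that most Gaussian matrices had short proofs of RIP in the setting of the corollary. By Propositions~\ref{prop:balls}(i) and~\ref{prop:witness}, some deterministically certifiable family would have constant entropy rate at a constant scale, and the conclusion of the theorem would be false.

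We do not know whether the power $\sqrt\tau$ in part (iii) is optimal, or whether a uniform algorithm attains \eqref{eq:lower}. The question of \citet{WBP16} about constant $\theta$ is not settled here under their own assumption (A1).

\appendix

\section{Proofs of Main Results}\label{app:main}

Let $N\ge n$ and $d=nN$. We write $G,G_1,G_2$ for independent $n\times N$ matrices with independent $\mathcal N(0,1)$ entries.

For a bounded set $K\subseteq\R^{n\times N}$, let $w(K)=\E\sup_{Z\in K}\langle G,Z\rangle$ be its Gaussian width. Width is additive under Minkowski sums. Every $n\times n$ matrix of operator norm at most one is a convex combination of orthogonal matrices, so $w(AK)\le\|A\|_{\op}w(K)$. Sudakov's inequality \citep[Theorem~3.18]{LT91} states that
\begin{equation}\label{eq:sudakov}
\log\cov(K,t)\le Cw(K)^2/t^2.
\end{equation}

Call an origin-symmetric convex body $K\subseteq\R^{n\times N}$ \emph{admissible} if $KV=K$ for every signed permutation matrix $V$. Write $\|\cdot\|_K$ for the norm with unit ball $K$. The next lemma is proved in Appendix~\ref{app:aux}.

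\begin{lemma}\label{lem:ell}
Let $K$ be admissible. Among $n\times n$ matrices $T$ with $\E\|TG\|_K^2\le1$, there is a unique positive definite maximizer $T(K)$ of $|\det T|$. Moreover:
\begin{enumerate}
\item[(i)] $w(T(K)^{-1}K)\le Cd\log d$;
\item[(ii)] if $OK=K$ for all orthogonal $O$, then $w(K)\le Cd\log(d)/\E\|G\|_K$;
\item[(iii)] if $K'\subseteq K$ is admissible and $\det T(K')\ge e^{-\eta n}\det T(K)$, then
\[
\|T(K')^{-1}x\|_2\le2\|T(K)^{-1}x\|_2
\]
for all $x$ in a subspace of $\R^n$ of codimension at most $6\eta n$.
\end{enumerate}
\end{lemma}

\subsection{Entropy under bilinear constraints}

The pivot selection below resembles the conditioning step of correlation rounding \citep{RT12}, with a determinant in place of an entropy.

\begin{proposition}\label{prop:geometry}
Let $\|\cdot\|\le\|\cdot\|_F$ be a norm on $\R^{N\times N}$ that is invariant under left and right multiplication by signed permutation matrices, and let $\Gamma=\E\|G_1^\top G_2\|$. Let $\cY\subseteq\R^{n\times N}$ be a finite set of matrices of Frobenius norm at most $2\sqrt d$, and let
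\[
\cB=\bigl\{(Y_1,\dots,Y_L)\in\cY^L:\ \|Y_i^\top Y_j\|\le1\text{ for all }i\ne j\bigr\}.
\]
Then for all $\eta>0$ and $0<r\le1$,
\[
\log\cov\bigl(\cB,r\sqrt{dL}\bigr)\le\frac{\log(4d)}{\eta}\log\bigl(1+L|\cY|\bigr)+CdL\Bigl(\frac{\log^2d}{r^2\Gamma}+\eta\log\frac2r\Bigr).
\]
\end{proposition}

\begin{proof}
Define
\[
K_*=\{Y\in\R^{n\times N}:\E\|Y^\top G\|\le1\}.
\]
This body is admissible and invariant under left multiplication by orthogonal matrices. Hence $AK_*\subseteq\|A\|_{\op}K_*$ for every $n\times n$ matrix $A$. Also $\E\|G\|_{K_*}=\Gamma$, so Lemma~\ref{lem:ell}(ii) gives
\begin{equation}\label{eq:Kstar}
w(K_*)\le Cd\log(d)/\Gamma.
\end{equation}

\emph{Step 1: choosing pivots.} Fix $(Y_1,\dots,Y_L)\in\cB$. For $R\subseteq\{1,\dots,L\}$, let
\[
K_R=\bigl\{Z:\ \|Z\|_F\le2\sqrt d,\ \ \|Y_i^\top Z\|\le1\text{ for all }i\in R\bigr\}.
\]
This body is admissible. Put $T_R=T(K_R)$, so that $T_\emptyset=2I$. Since $\|Z\|_{K_R}\le2\sqrt d\,\|Z\|_F$, the matrix $I/(2d)$ is always feasible in Lemma~\ref{lem:ell}. Therefore $\det T_R\ge(2d)^{-n}$.

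Start from $R=\emptyset$. While some $j\notin R$ has $\det T_{R\cup\{j\}}<e^{-\eta n}\det T_R$, add it to $R$. The process stops with
\begin{equation}\label{eq:pivots}
|R|\le\frac{\log(4d)}{\eta},\qquad \det T_{R\cup\{j\}}\ge e^{-\eta n}\det T_R\quad\text{for all }j\notin R.
\end{equation}
Let $t=\Gamma^{-1/2}$. Let $P$ be the orthogonal projection onto the eigenspaces of $T_R$ with eigenvalues greater than $t$, and set
\[
W=(I-P)K_R+\frac2tK_*.
\]
The set $W$ depends only on the pivots $(Y_i)_{i\in R}$. As $\|(I-P)T_R\|_{\op}\le t$, Lemma~\ref{lem:ell}(i) and \eqref{eq:Kstar} give
\begin{equation}\label{eq:W}
w(W)\le t\,w(T_R^{-1}K_R)+\frac2t\,w(K_*)\le\frac{Cd\log d}{\sqrt\Gamma}.
\end{equation}

\emph{Step 2: the other blocks lie in $W$ up to low rank.} Fix $j\notin R$ and put $S=T_{R\cup\{j\}}$. By the definition of $\cB$, we have $Y_j\in K_R$. We also have $SY_j\in K_*$, because
\[
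\E\|(SY_j)^\top G\|=\E\|Y_j^\top SG\|\le\E\|SG\|_{K_{R\cup\{j\}}}\le1.
\]
By \eqref{eq:pivots}, Lemma~\ref{lem:ell}(iii) applies to $K_{R\cup\{j\}}\subseteq K_R$. Intersect the subspace it provides with the range of $P$, and let $\Pi$ be the orthogonal projection onto the intersection. Then $P-\Pi$ is an orthogonal projection of rank at most $6\eta n$. For $x$ in the range of $\Pi$,
\[
\|S^{-1}x\|_2\le2\|T_R^{-1}x\|_2\le\frac2t\|x\|_2.
\]
Thus $\|\Pi S^{-1}\|_{\op}=\|S^{-1}\Pi\|_{\op}\le2/t$, and $\Pi Y_j=(\Pi S^{-1})(SY_j)\in(2/t)K_*$. It follows that
\[
Y_j=(I-P)Y_j+\Pi Y_j+(P-\Pi)Y_j\in W+W',
\]
where $W'$ is the set of matrices of rank at most $6\eta n$ and Frobenius norm at most $2\sqrt d$.

\emph{Step 3: counting.} By \eqref{eq:sudakov} and \eqref{eq:W},
\[
\log\cov(W,r\sqrt d/2)\le\frac{Cd\log^2d}{r^2\Gamma}.
\]
Let $s=\min(n,\lfloor6\eta n\rfloor)$. A member of $W'$ is a product $UV$, where $U\in\R^{n\times s}$ has $\|U\|_{\op}\le1$ and $V\in\R^{s\times N}$ has $\|V\|_F\le2\sqrt d$. Take an $r/8$-net of the first ball in operator norm, and an $r\sqrt d/4$-net of the second in Frobenius norm. The volume bound for nets gives
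\[
\log\cov(W',r\sqrt d/2)\le s(n+N)\log(1+16/r)\le C\eta d\log(2/r).
\]
There are at most $(1+L|\cY|)^{\log(4d)/\eta}$ choices of $R$ and $(Y_i)_{i\in R}$. For each choice, the two covers locate every remaining block to within $r\sqrt d$. Multiplying the counts proves the claim.
\end{proof}

\subsection{The norm defined by a certifiable family}

Let $\cA$ be $(k,\theta)$-certifiable, with precision $b\ge n$. Let $n\le N\le p$ and $L=\lceil p/N\rceil$, so that $p\le NL\le2p$. Cut each $X\in\R^{n\times p}$ into blocks $X_1,\dots,X_L\in\R^{n\times N}$, padding the last one with zero columns.

If $X\in\cA$ then $[X]_b\in\cA$. Let $\cM$ be the finite set of matrices $UX_i^\top X_jV$, where $X=[X]_b\in\cA$, $i\ne j$, and $U,V$ are signed permutation matrices. Let $\theta'$ be the power of two in $[3\theta,6\theta)$. For $M\in\R^{N\times N}$, define
\begin{equation}\label{eq:nu}
\nu(M)=\min\Bigl\{\theta'\sum_t|c_t|+\Bigl\|M-\sum_tc_tM_t\Bigr\|_F:\ c_t\in\R,\ M_t\in\cM\Bigr\},
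\end{equation}
and put
\[
\Delta=\frac1n\,\E\,\nu(G_1^\top G_2).
\]

\begin{lemma}\label{lem:nu}
The function $\nu$ is a norm, invariant under left and right multiplication by signed permutation matrices. It satisfies $\|M\|_{(k)}\le\nu(M)\le\|M\|_F$, and $\Delta\ge1/(2\sqrt n)$. For rational inputs $(M,s)$ of any fixed polynomial bit length, there is a polynomial-size nondeterministic circuit that accepts only if $\|M\|_{(k)}\le s$, and accepts whenever $\nu(M)+2^{-n}\le s$.
\end{lemma}

\begin{proof}
Let $X\in\cA$, and let $u,v$ be unit vectors with disjoint supports of size at most $\lfloor k/2\rfloor$. Then
\[
|\langle Xu,Xv\rangle|=\tfrac14\bigl|\|X(u+v)\|_2^2-\|X(u-v)\|_2^2\bigr|\le\theta.
\]
A $k$-sparse unit vector splits into three $\lfloor k/2\rfloor$-sparse pieces whose norms sum to at most $\sqrt3$. Hence $\|M_t\|_{(k)}\le3\theta\le\theta'$ for all $M_t\in\cM$. The triangle inequality gives $\|M\|_{(k)}\le\nu(M)$, and taking all $c_t=0$ gives $\nu(M)\le\|M\|_F$. Homogeneity, subadditivity and invariance follow from \eqref{eq:nu}. Further, $n\Delta\ge\E|(G_1^\top G_2)_{11}|\ge(2/\pi)\sqrt n$.

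By Carath\'eodory's theorem, the minimum in \eqref{eq:nu} is attained with at most $N^2+1$ terms. Its coefficients are bounded by $\|M\|_F/\theta'$, so rounding them to polynomially many bits increases the objective by at most $2^{-n}$. The witness lists the rounded coefficients. For each term it also lists $X,i,j,U,V$ and a witness for $X\in\cA$. The circuit runs the verifier of $\cA$ on each term, and checks in rational arithmetic that the objective is at most $s$.
\end{proof}

\begin{lemma}\label{lem:key}
There is a constant $C_1\ge1$ such that, for all $r\in[1/n,1]$,
\[
h(\cA,r)\le C_1\Bigl(\frac{\theta\lambda^2}{r^2\Delta}+\sqrt{\frac{\lambda^3N}{p}}\Bigr).
\]
\end{lemma}

\begin{proof}
Columns of matrices in $\cA$ have norm at most $\sqrt2$. We can therefore choose $b_0\le C\lambda$ such that, for all $X\in\cA$, the matrices $\hat X=[X]_{b_0}$ and $X^\circ=[X]_b$ satisfy
\[
\|\hat X-X\|_F\le\frac{\sqrt p}{4n},\qquad\|\hat X_i\|_F\le2\sqrt N,\qquad\|\hat X_i^\top\hat X_j-X_i^{\circ\top}X_j^\circ\|_F\le\theta.
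\]
For $i\ne j$ we get $\nu(\hat X_i^\top\hat X_j)\le\theta'+\theta\le7\theta$.

Apply Proposition~\ref{prop:geometry} to the norm $\nu/(7\theta n)$, which is at most the Frobenius norm because $\theta\ge1/n$. Then $\Gamma=\Delta/(7\theta)$. Let $\cY$ consist of all blocks $\sqrt n\hat X_i$, so that $\log|\cY|\le Cd\lambda$ and $\sqrt n\hat X\in\cB$ for every $X\in\cA$. A cover of $\cB$ of radius $(r/2)\sqrt{dL}$ yields a cover of $\cA$ of radius
\[
\frac r2\sqrt{NL}+\frac{\sqrt p}{4n}\le r\sqrt p.
\]
Dividing by $np\ge dL/2$, we obtain
\[
h(\cA,r)\le C\Bigl(\frac{\lambda^2}{\eta L}+\frac{\theta\lambda^2}{r^2\Delta}+\eta\lambda\Bigr).
\]
Take $\eta=\sqrt{\lambda/L}$ and use $1/L\le N/p$.
\end{proof}

The next lemma turns bounds on products of blocks into proofs of RIP.

\begin{lemma}\label{lem:assemble}
Let $N\le p'\le p$, $L'=\lceil p'/N\rceil$ and $\Theta'=\lambda^2L'^2\Delta$. There is a $(k,\Theta')$-certifiable family $\cF\subseteq\R^{n\times p'}$ whose members $Z$ satisfy $\|Z^\top Z-I\|_{(k)}\le\Theta'$, and such that $\PQ(\cF)\ge1-C/\lambda$ for all $Q\in\cQ$.
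\end{lemma}

\begin{proof}
We first compare $Q$ with the Gaussian law. Let $Y\in\R^{n\times N}$ have independent entries of law $Q$, let $\xi$ be a matrix of independent uniform signs, and let $f$ be a seminorm. Symmetrization, the contraction principle \citep[Theorem~4.4]{LT91} and Jensen's inequality give
\[
\E f(Y)\le2\,\E\max_{i,j}|Y_{ij}|\cdot\E f(\xi)\le C\sqrt\lambda\;\E f(G).
\]
Apply this to each factor in turn. For independent $n\times N$ matrices $Z_1,Z_2$ of law $\PQ$, we get
\begin{equation}\label{eq:compare}
\E\,\nu(Z_1^\top Z_2)\le C\lambda\Delta.
\end{equation}

Label the $p'$ columns by distinct non-zero vectors of $\mathbb F_2^m$, where $2^m\le2p'$. For $a\in\mathbb F_2^m$, let $S_a$ be the set of columns whose label has inner product $1$ with $a$. For $i\ne j$, exactly a quarter of the vectors $a$ have $i\in S_a$ and $j\notin S_a$. Partition the columns into sets $I_1,\dots,I_{L'}$ of size at most $N$. Let $M_{a,l,l'}$ be the submatrix of $Z^\top Z$ with rows $I_l\cap S_a$ and columns $I_{l'}\setminus S_a$, padded with zeros to size $N\times N$. Then
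\begin{equation}\label{eq:decouple}
\|Z^\top Z-I\|_{(k)}\le\max_j|(Z^\top Z)_{jj}-1|+\frac4{2^m}\sum_{a,l,l'}\|M_{a,l,l'}\|_{(k)}.
\end{equation}

Setting rows or columns to zero does not increase $\nu$, since a coordinate projection is an average of two diagonal sign matrices. The two index sets defining $M_{a,l,l'}$ are disjoint, so \eqref{eq:compare} gives $\E\,\nu(M_{a,l,l'})\le C\lambda\Delta$. By Markov's inequality,
\[
\frac4{2^m}\sum_{a,l,l'}\nu(M_{a,l,l'})\le\frac{\Theta'}8
\]
with probability at least $1-C/\lambda$. By \eqref{eq:random} with $s=1$, the first term on the right of \eqref{eq:decouple} is at most $\lambda/\sqrt n\le\Theta'/8$ with probability at least $1-1/n$.

The verifier reads $[Z]_n$. The witness gives a bound on each $\|M_{a,l,l'}\|_{(k)}$ for this rounded matrix, with a proof from Lemma~\ref{lem:nu}. The verifier accepts if the resulting bound in \eqref{eq:decouple} is at most a fixed rational number in $[\Theta'/2,3\Theta'/4]$. The entries of $Z$ are polynomially bounded both on the event above and whenever the verifier accepts. So all rounding errors are $2^{-n}n^{O(1)}=o(\Theta')$, which proves both properties of $\cF$.
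\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
Take $N=\lfloor h^2p/(4C_1^2\lambda^3)\rfloor$. Then $n\le N\le p$ by the assumption on $p$, and the second term in Lemma~\ref{lem:key} contributes at most $h/2$. Hence
\[
\Delta\le\frac{2C_1\theta\lambda^2}{hr^2}.
\]
Apply Lemma~\ref{lem:assemble} with $p'=p$, so that $L'\le C\lambda^3/h^2$. This gives the stated $\Theta$.

If $\gamma(\cA)\ge\rho^{np/2}$, then Proposition~\ref{prop:balls}(i) with $r=e^{-3/2}\sqrt\rho$ gives $h(\cA,r)\ge1$. The last statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By Lemma~\ref{lem:key}, it suffices to prove $\Delta\ge ck/\sqrt n$ in case (a), and $\Delta\ge kn^{-1/2-o(1)}$ in case (b).

\emph{Case (a).} Here $N=n$. Write $G_1=OS$, with $O$ orthogonal and $S=(G_1^\top G_1)^{1/2}$. Then $G_1^\top G_2=SG'$, where $G'=O^\top G_2$ is standard Gaussian and independent of $S$. By rotation invariance, $\E S=s_0I$ for a scalar $s_0$. We have $\E\tr S^2=n^2$ and $\E\tr S^4=n^2(2n+1)\le3n^3$, so H\"older's inequality gives
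\[
ns_0=\E\tr S\ge\frac{(\E\tr S^2)^{3/2}}{(\E\tr S^4)^{1/2}}\ge\frac{n^{3/2}}{\sqrt3}.
\]
By Jensen's inequality, $n\Delta\ge s_0\,\E\,\nu(G')$. Thus $\E\,\nu(G')\le\sqrt{3n}\,\Delta$.

Set $A_{ij}=\operatorname{sign}(G'_{ij}+G'_{ji})$ for $i\ne j$, and $A_{ii}=0$. This is the signed adjacency matrix of a uniformly random graph on $n$ vertices, and $\E(G'\mid A)=A/\sqrt\pi$. A second use of Jensen's inequality gives
\[
\E\,\nu(A)\le\sqrt{3\pi n}\,\Delta\le4\sqrt n\,\Delta.
\]
So $\nu(A)\le12\sqrt n\,\Delta$ for at least $2/3$ of all graphs. By Lemma~\ref{lem:nu}, a polynomial-size nondeterministic circuit accepts all these graphs and accepts only graphs with $\|A\|_{(k)}\le13\sqrt n\,\Delta$.

By (N1) with $\delta=\beta$, some accepted graph has a dense subgraph on $\lfloor n^{1/2-\beta}\rfloor\ge k$ vertices. By averaging, it has one on exactly $k$ vertices. The normalized indicator $u$ of those vertices satisfies $u^\top Au\ge2\epsilon(k-1)\ge\epsilon k$. Hence $\Delta\ge\epsilon k/(13\sqrt n)$.

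\emph{Case (b).} Take any $\delta>0$ small enough that $(1+\beta)(1/2-\delta)\ge1/2+2\delta$. Put $\kappa_1=\lfloor n^{1/2-\delta}\rfloor$ and $\kappa_2=\lfloor N^{1/2-\delta}\rfloor$. Then $\kappa_2\ge k$ and $\kappa_1\kappa_2/n\to\infty$.

Apply Lemma~\ref{lem:assemble} with $p'=N$ and $Q$ uniform on $\{-1,1\}$. We get a polynomial-size nondeterministic circuit that accepts at least $2/3$ of the matrices $B\in\{-1,1\}^{n\times N}$, and accepts only those with $\|B^\top B/n-I\|_{(k)}\le\lambda^2\Delta$. By (N2), some accepted $B$ has a $\kappa_1\times\kappa_2$ submatrix whose entries average at least $2\epsilon$.

Let $u$ be the normalized indicator of the columns of this submatrix. By the Cauchy--Schwarz inequality, $\|Bu\|_2^2\ge4\epsilon^2\kappa_1\kappa_2$. Splitting $u$ into $\lceil\kappa_2/k\rceil$ disjointly supported $k$-sparse pieces, we obtain
\[
\frac{2\epsilon^2\kappa_1\kappa_2}{n}\le u^\top\Bigl(\frac{B^\top B}{n}-I\Bigr)u\le\Bigl\lceil\frac{\kappa_2}{k}\Bigr\rceil\lambda^2\Delta\le\frac{2\kappa_2}{k}\lambda^2\Delta.
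\]
So $\Delta\ge\epsilon^2k\kappa_1/(n\lambda^2)$ for all large $n$. Since $\Delta$ does not depend on $\delta$, and $\delta$ can be arbitrarily small, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The second term in Theorem~\ref{thm:entropy} is $o(1)$.

For (i), take $r=\sqrt{\omega\tau}$, which lies in $[1/n,1/2]$. Then $h(\cA,r)\le2$, and Proposition~\ref{prop:balls}(i) gives the upper bound. The lower bound is \eqref{eq:lower}.

For (ii), $h(\cA,r)\to0$ for each fixed $r\in(0,1/2]$. Hence
\[
\limsup_n\PQ(\cA)^{1/(np)}\le e^{H(r)}q(\sqrt r)^{1-r},
\]
and we let $r\downarrow0$.

For (iii), take $r=\tau^{1/4}$ in Proposition~\ref{prop:balls}(iii), and use $H(\sqrt\tau)\le C\lambda\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
Let $n_0=\lceil C_0k\lambda/\theta^2\rceil$. Split a matrix of law $\gamma$ into its first $n_0$ rows $A$ and its remaining rows $B$. By \eqref{eq:random}, if $C_0$ is large enough then
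\begin{equation}\label{eq:top}
\sqrt{n/n_0}\,A\in\RIP_{n_0,p}(k,\theta/4)
\end{equation}
with probability at least $11/12$. The assumption on $n$ ensures $n_0\le n/\lambda$. By Fubini's theorem, we can fix $A$ satisfying \eqref{eq:top} such that the section $\cF_A=\{B:\binom AB\in\cF\}$ has Gaussian measure at least $1/2$.

Let $\rho$ be the power of $1/4$ with $\theta/(16\Theta)<\rho\le\theta/(4\Theta)$, and let $a^2=\rho+(1-\rho)n/n_0$. For $B\in\cF_A$, the matrix $X=\binom{aA}{\sqrt\rho B}$ satisfies
\[
\|Xu\|_2^2=(1-\rho)\frac n{n_0}\|Au\|_2^2+\rho\bigl(\|Au\|_2^2+\|Bu\|_2^2\bigr).
\]
Its distortion is therefore at most $\theta/4+\rho\Theta\le\theta/2$.

Choose $b_1\le C\lambda$ so that the cell $\mathcal C=\{A':[A']_{b_1}=[aA]_{b_1}\}$ has Frobenius diameter at most $\theta/8$. Replacing $aA$ by $A'\in\mathcal C$ changes $\|Xu\|_2^2$ by at most $\theta/2$ for each $k$-sparse unit vector $u$. Hence
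\[
\cA=\mathcal C\times\sqrt\rho\,\cF_A\subseteq\RIP_{n,p}(k,\theta).
\]
The verifier for $\cA$ checks that the first $n_0$ rows lie in $\mathcal C$. It then replaces them by the stored rounding of $A$, multiplies the other rows by the power of two $\rho^{-1/2}$, and runs the verifier of $\cF$.

On $\mathcal C$ we have $\|A'\|_F^2\le2p$, so the Gaussian density there is at least $e^{-np}$. Thus $\mathcal C$ has measure at least $2^{-b_1n_0p}e^{-np}\ge e^{-Cnp}$. The density increases along rays towards the origin, so $\sqrt\rho\,\cF_A$ has measure at least $\rho^{np/2}/2$. The product of these two bounds is at least $(c\theta/\Theta)^{np/2}$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

We use the following classical estimate, which combines results of \citet{Lew79}, \citet{FT79} and Pisier; see \citet[Chapters~2 and~3]{Pis89}. Let $K\subseteq\R^d$ be an origin-symmetric convex body, with $d\ge2$, and let $g$ be a standard Gaussian vector. If a linear map $\Phi$ maximizes $|\det\Phi|$ subject to $\E\|\Phi g\|_K^2\le1$, then
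\begin{equation}\label{eq:MM}
\E\sup_{x\in\Phi^{-1}K}\langle g,x\rangle\le Cd\log d.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
Identify $\R^{n\times N}$ with $\R^d$. The set of maps $\Phi$ with $\E\|\Phi G\|_K^2\le1$ is compact and convex, contains a neighbourhood of zero, and is invariant under right composition with orthogonal maps. So $|\det\Phi|$ has a positive definite maximizer. It is unique, because $\log\det$ is strictly concave on positive definite maps. By uniqueness, $\Phi$ commutes with every orthogonal symmetry of $K$.

Signed permutation matrices span $\R^{N\times N}$, so $\Phi(ZV)=\Phi(Z)V$ for all $V\in\R^{N\times N}$. Hence $\Phi(Z)=TZ$ for a positive definite $n\times n$ matrix $T$. Since $\det\Phi=(\det T)^N$, this is the required matrix $T(K)$, and (i) is \eqref{eq:MM}.

In (ii), $T$ also commutes with all orthogonal matrices. So $T=tI$, with $t\le1/\E\|G\|_K$, and the claim follows from (i).

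For (iii), let $T=T(K)$ and $S=T(K')$. Since $K'\subseteq K$, the matrix $SO$ is feasible for $K$ for every orthogonal $O$. So is $(1-t)T+tSO$ for $t\in[0,1]$. Its determinant is largest at $t=0$, and differentiating there gives $\tr(T^{-1}SO)\le n$. Maximizing over $O$ shows that the singular values $s_i$ of $T^{-1}S$ satisfy $\sum_is_i\le n$. By assumption, $\sum_i\log s_i\ge-\eta n$. Therefore
\[
\sum_i(s_i-1-\log s_i)\le\eta n.
\]
Every term is non-negative, and a term with $s_i<1/2$ exceeds $\log2-1/2>1/6$. So at most $6\eta n$ singular values are below $1/2$. It follows that $\|T^{-1}Sy\|_2\ge\|y\|_2/2$ on a subspace of codimension at most $6\eta n$. Put $x=Sy$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balls}]
The set $\cA$ is covered by $e^{hnp}$ balls of radius $r\sqrt p$, so it suffices to treat one ball.

For (i), the density of $\gamma$ is at most $(n/2\pi)^{np/2}$, and the ball has volume at most $(2\pi er^2/n)^{np/2}$. Its measure is at most $(\sqrt e\,r)^{np}$.

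For (ii), multiply all entries by $\sqrt n$. A point of the ball differs from the centre by more than $\sqrt r$ in at most $rnp$ entries. There are at most $e^{H(r)np}$ choices for the set of such entries. Each other entry falls in its prescribed interval with probability at most $q(\sqrt r)$, independently of the rest.

For (iii), two matrices with entries $\pm1/\sqrt n$ in the same ball differ in at most $r^2np$ entries. So the ball contains at most $e^{H(r^2)np}$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Take $b\ge n$. Let $\cA'$ consist of those $X\in[-2^b,2^b)^{n\times p}$ with $V_n([X]_b,w)=1$, where $w$ is read from the binary digits of $X_{11}$ that follow the $b$th fractional digit. This is a deterministically certifiable subfamily of $\cA$. Each member of $\cA$ is within $2^{-b}\le r\sqrt p/2$ of a member of $\cA'$. Hence a cover of $\cA'$ of radius $r\sqrt p/2$ gives a cover of $\cA$ of radius $r\sqrt p$.
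\end{proof}

\begin{thebibliography}{99}

\bibitem[Asadi et al.(2022)]{AGGS22} Asadi, V. R., Golovnev, A., Gur, T. and Shinkar, I. (2022) Worst-case to average-case reductions via additive combinatorics. \emph{Proceedings of STOC}.

\bibitem[Barak et al.(2019)]{BHKKMP19} Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A. and Potechin, A. (2019) A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, \textbf{48}, 687--735.

\bibitem[Bourgain et al.(2011)]{BDFKK11} Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011) Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, \textbf{159}, 145--185.

\bibitem[Brennan and Bresler(2019)]{BB19} Brennan, M. and Bresler, G. (2019) Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Proceedings of COLT}. arXiv:1902.07380.

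\bibitem[Brennan and Bresler(2020)]{BB20} Brennan, M. and Bresler, G. (2020) Reducibility and statistical-computational gaps from secret leakage. \emph{Proceedings of COLT}.

\bibitem[Bresler and Harbuzova(2025)]{BH25} Bresler, G. and Harbuzova, A. (2025) Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802.

\bibitem[Cand\`es and Tao(2005)]{CT05} Cand\`es, E. J. and Tao, T. (2005) Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, \textbf{51}, 4203--4215.

\bibitem[Ding et al.(2021)]{DKWB21} Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021) The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{67}. arXiv:2005.11270.

\bibitem[Feige, Kim and Ofek(2006)]{FKO06} Feige, U., Kim, J. H. and Ofek, E. (2006) Witnesses for non-satisfiability of dense random 3CNF formulas. \emph{Proceedings of FOCS}.

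\bibitem[Figiel and Tomczak-Jaegermann(1979)]{FT79} Figiel, T. and Tomczak-Jaegermann, N. (1979) Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel J. Math.}, \textbf{33}, 155--171.

\bibitem[Koiran and Zouzias(2014)]{KZ14} Koiran, P. and Zouzias, A. (2014) Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{60}. arXiv:1211.0665.

\bibitem[K\"ummerle and Mixon(2026)]{KM26} K\"ummerle, C. and Mixon, D. G. (2026) Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and Talagrand, M. (1991) \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[Lewis(1979)]{Lew79} Lewis, D. R. (1979) Ellipsoids defined by Banach ideal norms. \emph{Mathematika}, \textbf{26}, 18--29.

\bibitem[Pisier(1989)]{Pis89} Pisier, G. (1989) \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, Cambridge.

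\bibitem[Raghavendra and Tan(2012)]{RT12} Raghavendra, P. and Tan, N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proceedings of SODA}.

\bibitem[Razborov and Rudich(1997)]{RR97} Razborov, A. A. and Rudich, S. (1997) Natural proofs. \emph{J. Comput. System Sci.}, \textbf{55}, 24--35.

\bibitem[Rudich(1997)]{Rud97} Rudich, S. (1997) Super-bits, demi-bits, and NP/qpoly-natural proofs. \emph{Proceedings of RANDOM}.

\bibitem[Wang, Berthet and Plan(2016)]{WBP16} Wang, T., Berthet, Q. and Plan, Y. (2016) Average-case hardness of RIP certification. \emph{Advances in Neural Information Processing Systems}, \textbf{29}. arXiv:1605.09646.

\end{thebibliography}
\end{document}
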